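# On the Minimax Estimation of the Heavy–Tail Exponent in Time Series whose Nested Maxima Have the I.I.D. Law

Claude

*Autonomous unpublished manuscript*

**Abstract**

The max–spectrum estimator of the tail exponent $\alpha$ is known to be asymptotically normal for $m$–dependent time series, with $m$ fixed, under conditions on the law of the block–maxima. This paper studies what can be achieved when the range of dependence is not fixed. We consider stationary series whose maxima over every nested family of intervals have exactly the same joint law as for i.i.d. Fréchet data of unknown exponent and scale.

For this class and bounded continuous losses, we find the exact asymptotic minimax risk. The rate is $(\ln n)^{-3/2}$ and the optimal asymptotic variance is $12(1-\ln 2)\alpha^2$. The bound is attained by an estimator that repeatedly deletes the maximum and keeps the longer remaining side of the sample. In the same class, the worst–case mean squared error of a max–spectrum estimator of $1/\alpha$ is of the order of the sum of its squared weights. Hence ordinary least squares over all scales is rate–optimal, while the worst–case error of the usual weighted least squares does not tend to zero. For the $m$–dependent members of the class, $4\le m\le n$, the minimax relative mean squared error is of order $m/(n\ln^3m)$.

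## 1 Introduction

A positive random variable with cumulative distribution function (c.d.f.) $F$ has a Pareto–type tail with exponent $\alpha>0$ if $1-F(x)\sim cx^{-\alpha}$ as $x\to\infty$. The basic example is the Fréchet law
$$
\Phi_{\alpha,c}(x):=\exp\{-cx^{-\alpha}\},\qquad x>0 .
$$
Maxima of such variables over blocks of size $2^j$ grow like $2^{j/\alpha}$. The *max–spectrum* method of Stoev, Michailidis and Taqqu (2006) therefore estimates $1/\alpha$ by regressing averaged log–block–maxima on $j$.

Stoev and Michailidis (2010) extended the method to time series. Their Theorem 3.1 gives asymptotic normality under two kinds of assumptions. Their Conditions 3.1 and 3.2 say that the law of a block–maximum is close to Fréchet, and the series is required to be $m$–dependent. Neither the rate nor the limit variance involves $m$. Later results on block–maxima, such as those of Bücher and Segers (2018a,b), assume strong mixing with a rate. One may ask whether precise enough knowledge of the maxima across scales can replace a bound on the dependence.

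Lower bounds for independent data are due to Hall and Welsh (1984) and Drees (2001). Zeevi and Glynn (2004) study estimators based on the sample maximum of a short–range dependent series, together with their minimax rates. In these works the obstacle is the unknown shape of the tail. In our lower bounds the marginal law is exactly Fréchet, and the only obstacle is dependence.

We assume that the maxima over any *nested* intervals have the same joint law as for i.i.d. data. For Fréchet marginals, Conditions 3.1 and 3.2 then hold with no error term, and the extremal index is one. The partial maxima, the record values and the record times behave exactly as in the independent case. For this class we obtain the following results.

* The minimax rate is $(\ln n)^{-3/2}$, with optimal asymptotic variance $12(1-\ln2)\alpha^2$ (Theorems 3.1 and 3.2). The lower bound already holds for $m$–dependent series with $m$ of order $n\ln n$.
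* The worst–case mean squared error of the max–spectrum estimator with deterministic weights $w_j$ is of order $\alpha^{-2}\sum_jw_j^2$ (Theorem 4.1). There is also one fixed ergodic series on which all the estimators covered by Theorem 3.1 of Stoev and Michailidis (2010) are inconsistent (Proposition 4.1).
* Under $m$–dependence, $4\le m\le n$, the minimax relative mean squared error for $1/\alpha$ is of order $m/(n\ln^3m)$ (Theorem 5.1).

The closest earlier work on the side of upper bounds is Feuerverger and Hall (1998). They showed, for i.i.d. data, that record times greatly speed up the estimation of $\alpha$ from record values. The same effect produces the exponent $3/2$ here. Our estimator uses, in place of the records, one branch of the Cartesian tree of the sample (Vuillemin (1980)). Such branches were studied by Itoh and Mahmoud (2003) and Janson (2004). The main new point is the converse: in the worst case, the rest of the sample adds asymptotically nothing to this branch. The idea of imitating independence on a restricted family of sets goes back to the quasi–Poisson processes of Moran (1967) and Szász (1970).

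Section 2 introduces the model and the estimators. The exact minimax risk is derived in Section 3. Section 4 treats the max–spectrum and Section 5 the role of $m$. The proofs of the lemmas are collected in the Appendix.

## 2 Nested maxima and tail exponent estimators

An *interval* is a finite set of consecutive integers, which we call sites. Write $M(I):=\max_{k\in I}X(k)$, and let $F$ be a c.d.f. on $[0,\infty)$.

**Definition 2.1** A sequence $X$, indexed by $\mathbb Z$ or by an interval, has *the nested maxima of $F$* if, for all intervals $I_1\subset\cdots\subset I_r$, the vector $(M(I_1),\ldots,M(I_r))$ has the same law as for i.i.d. variables with c.d.f. $F$. The class of strictly stationary series with this property is denoted by $\mathcal C(F)$. Its $m$–dependent members form the class $\mathcal C_m(F)$.

Call a finite sequence *valley–shaped* if it is first non–increasing and then non–decreasing. Either part may be empty.

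**Lemma 2.1** *The following are equivalent.*

*(i) $X$ has the nested maxima of $F$.*

*(ii) $\mathbb P\{X(k)\le x_k,\ k\in I\}=\prod_{k\in I}F(x_k)$ for all intervals $I$ and all valley–shaped $(x_k)_{k\in I}$.*

*(iii) For each site $k$, the family $\{M(I)\}_{I\ni k}$ has the same law as for i.i.d. variables with c.d.f. $F$.*

We observe $X(1),\ldots,X(n)$. Let $p:=[\log_2n]$ and $n_j:=[n/2^j]$, where $[\cdot]$ is the integer part. The max–spectrum and the associated estimators of $H:=1/\alpha$ are
$$
Y_j:=\frac1{n_j}\sum_{k=1}^{n_j}\log_2M\big(\{2^j(k-1)+1,\ldots,2^jk\}\big),\qquad \widehat H_w:=\sum_{j=1}^pw_jY_j. \tag{2.1}
$$
The weights are deterministic and satisfy $\sum w_j=0$ and $\sum jw_j=1$. On $\mathcal C(\Phi_{\alpha,c})$ we have $\mathbb EY_j=jH+\text{const}$, so $\widehat H_w$ is unbiased.

Our estimator lets the data choose the blocks. Let $n\ge2$ and $I_1:=\{1,\ldots,n\}$. Given $I_g$, put
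$$
L_g:=|I_g|,\qquad V_g:=M(I_g).
$$
If $L_g=1$, stop and set $G:=g$. Otherwise delete the site of the maximum, and let $I_{g+1}$ be the longer of the two remaining pieces (the left one, if their lengths are equal). We call $\{(I_g,V_g)\}_{g\le G}$ the *longer–side path*.

**Lemma 2.2** *Let $F$ be continuous and $X\in\mathcal C(F)$. Almost surely, the maximum over every interval is attained at a single site. The longer–side path has the same law as for i.i.d. data. With $t_0:=0$ and $t_g:=-\ln F(V_g)$, the variables*
$$
E_g:=L_g(t_g-t_{g-1}),\qquad g\le G, \tag{2.2}
$$
*are independent and standard exponential, conditionally on $(I_g)_{g\le G}$. Given $I_1,\ldots,I_g$, the site deleted from $I_g$ is uniform on $I_g$.*

Put $V_0:=\infty$ and, for $a>0$,
$$
e_g(a):=L_g(V_g^{-a}-V_{g-1}^{-a}),\qquad R(a):=\frac{\sum_{g\le G}g\,e_g(a)}{\sum_{g\le G}e_g(a)} .
$$
Let $g(x):=g$ for $V_g<x\le V_{g-1}$. Then $R(a)$ is the mean of $g(x)$ under the density proportional to $L_{g(x)}x^{-a-1}$ on $(V_G,\infty)$. Since $g(\cdot)$ is non–increasing and non–constant, $R'(a)=-\mathrm{Cov}(g(x),\ln x)>0$. Also $R(0+)=1$ and $R(\infty)=G$. We may therefore define $\widehat\alpha_n$ as the unique solution of
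$$
R(\widehat\alpha_n)=(G+1)/2. \tag{2.3}
$$

Throughout the paper,
$$
N:=\ln n,\qquad W(u):=\max\{u,1-u\},\qquad \mu:=-\int_0^1\ln W(u)\,du=1-\ln2 .
$$
If the $\lceil uL\rceil$–th of $L$ consecutive sites is deleted, the length $L'$ of the longer piece satisfies
$$
W(u)L-1\le L'\le W(u)L. \tag{2.4}
$$

## 3 Asymptotic properties

### 3.1 Asymptotic normality (without mixing conditions)

**Theorem 3.1** *Let $F$ be continuous, with $F(0)=0$ and*
$$
-\ln F(x)=cx^{-\alpha}\big(1+\mathcal O(x^{-\alpha\beta})\big),\qquad x\to\infty, \tag{3.1}
$$
*for some $\alpha,c,\beta>0$. The law of $\widehat\alpha_n$ is the same for all $X\in\mathcal C(F)$, and*
$$
(\ln n)^{3/2}(\widehat\alpha_n/\alpha-1)\stackrel d\longrightarrow\mathcal N(0,12\mu),\qquad n\to\infty .
$$

PROOF: The first claim follows from Lemma 2.2. By the same lemma, we may generate the path from two independent i.i.d. sequences, uniform $U_g$'s and standard exponential $E_g$'s. We delete the $\lceil U_gL_g\rceil$–th site of $I_g$ and define $t_g$ by (2.2).

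*The size of the path.* Let $W_g:=W(U_g)$ and $P_g:=nW_1\cdots W_{g-1}$. By (2.4),
$$
L_g\le P_g\le L_g+g-1\le gL_g,\qquad g\le G.
$$
In particular $1\le P_G\le G$, and $G\to\infty$ because $W_g\ge1/2$. The strong law of large numbers gives
$$
G/N\to1/\mu\quad\text{and}\quad\max_{g\le G}|\ln L_g-N+\mu g|=o(N),\qquad\text{a.s.}
$$
Next, by (2.2) and (2.4),
$$
E_g\le L_gt_g\le\sum_{i\le g}E_iW_i\cdots W_{g-1}.
$$
By Minkowski's inequality, each moment of the right–hand side is bounded in $g$. Thus $\max_{g\le G}L_gt_g=\mathcal O_P(N^\delta)$ for every $\delta>0$. Also $\min_{g\le G}E_g\ge N^{-2}$ with probability tending to one. It follows that
$$
\max_{g\le G}|\ln t_g-\mu g+N|=o_P(N). \tag{3.2}
$$

For any $l$, the expected number of indices $g$ with $l/2<L_g\le l$ is at most
$$
\sum_{r\ge0}\mathbb P\{W_1\cdots W_r>1/2\}\le\sum_{r\ge0}2(3/4)^r=8.
$$
Hence $\sum_gL_g^{-\gamma}$ has bounded mean for each $\gamma>0$. Taking $\gamma=1$ and $\gamma=\beta$, we get
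$$
t_G=\mathcal O_P(1),\qquad \sum_gL_gt_g^{1+\beta}\le\max_g(L_gt_g)^{1+\beta}\sum_gL_g^{-\beta}=\mathcal O_P(N^{1/4}). \tag{3.3}
$$

*The estimating equation.* Fix $z\in\mathbb R$. Put $\epsilon:=zN^{-3/2}$, $d_g:=g-(G+1)/2$ and $s_g:=cV_g^{-\alpha}$. Since $R$ is increasing, $\widehat\alpha_n\le\alpha(1+\epsilon)$ if and only if
$$
\Psi:=\sum_gd_gL_g\big(s_g^{1+\epsilon}-s_{g-1}^{1+\epsilon}\big)\ge0 .
$$
By (3.3), $F(V_G)$ is bounded away from zero in probability, and hence so is $V_G$. By (3.1), the ratios $s_g/t_g$ are then bounded above and below in probability and equal $1+\mathcal O_P(1)t_g^\beta$, uniformly in $1\le g\le G$. By (3.2), $t_g^\epsilon=1+o_P(1)$ uniformly. Therefore (3.3) shows that replacing all $s_g$ by $t_g$ changes $\Psi$ by $\mathcal O_P(N^{5/4})$.

By (3.2) and the mean value theorem (directly, for $g=1$),
$$
L_g\big(t_g^{1+\epsilon}-t_{g-1}^{1+\epsilon}\big)=E_g\big\{1+\epsilon(\mu g-N)+o_P(N^{-1/2})\big\},
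$$
uniformly in $g$. Now $\sum d_g=0$, $\sum d_g^2=(G^3-G)/12$, and $G$ is independent of the $E_g$'s. Thus $\sum d_gE_g=\mathcal O_P(N^{3/2})$ and
$$
\Psi=\sum_gd_gE_g+\epsilon\mu\sum_gd_g^2E_g+o_P(N^{3/2}).
$$
Lyapunov's theorem and Chebyshev's inequality, applied conditionally on $G$, yield
$$
N^{-3/2}\Psi\stackrel d\longrightarrow\mathcal N\Big(\frac z{12\mu^2},\frac1{12\mu^3}\Big).
$$
So $\mathbb P\{\Psi\ge0\}$ converges to the standard normal c.d.f. at $z/\sqrt{12\mu}$. $\Box$

### 3.2 The exact minimax risk

We first describe a way to construct members of $\mathcal C(F)$. A *splitting scheme* on an interval $B$ assigns to each site a random removal time $\xi(k)\in(0,\infty]$. The *fragments* at time $t$ are the maximal intervals of $\{k:\xi(k)>t\}$.

Let $h\ge0$ be locally integrable on $[0,\infty)$. The scheme *has hazard $h$* if, for each $k$, the fragment containing $k$ evolves as the Markov process in which each of its sites is removed at rate $h(t)$, one at a time. Nothing is required of the joint evolution of different fragments.

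**Lemma 3.1** *If a scheme has hazard $h$, then $\{1/\xi(k)\}_{k\in B}$ has the nested maxima of $F(x)=\exp\{-\int_0^{1/x}h(t)\,dt\}$.*

**Lemma 3.2** *For each integer $b\ge1$, there is a random partition of $\mathbb Z$ into intervals ("blocks") with the following properties.*

*(i) All blocks have length at most $b$, and each site starts a block with probability at most $4/b$.*

*(ii) For each $l\le b$, choose a random vector of length $l$ with the nested maxima of $F$. Given the partition, fill the blocks with independent copies of these vectors. The resulting series is a factor of an i.i.d. sequence and belongs to $\mathcal C_{4b}(F)$.*

By a *loss* we mean a bounded, continuous, even function $\rho\ge0$ that is non–decreasing on $[0,\infty)$. Let $Z$ be standard normal. The next theorem is our main result.

**Theorem 3.2** *For every loss $\rho$ and every non–empty open set $\Theta\subset(0,\infty)^2$,*
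$$
\lim_{n\to\infty}\ \inf_{\widetilde\alpha_n}\ \sup_{(\alpha,c)\in\Theta}\ \sup_{X\in\mathcal C(\Phi_{\alpha,c})}\mathbb E\rho\Big((\ln n)^{3/2}\big(\widetilde\alpha_n/\alpha-1\big)\Big)=\mathbb E\rho\big(\sqrt{12(1-\ln2)}\,Z\big),
$$
*where the infimum is over all estimators based on $X(1),\ldots,X(n)$. The limit is attained by $\widehat\alpha_n$. It is unchanged if $\mathcal C$ is replaced by $\mathcal C_{m(n)}$ with $m(n)=4\lceil n\ln n\rceil$.*

We use the Hájek–Le Cam theorem in the following form (van der Vaart and Wellner (1996), Theorem 3.11.5). Suppose that, for each $z\in\mathbb R$, under $P_{n,0}$,
$$
\ln\frac{dP_{n,z}}{dP_{n,0}}=zS_n-\frac{z^2\mathcal I}2+o_P(1),\qquad S_n\stackrel d\longrightarrow\mathcal N(0,\mathcal I), \tag{3.4}
$$
where $\mathcal I>0$. Then all, possibly randomized, estimators $T_n$ satisfy
$$
\sup_{z_0>0}\ \liminf_{n\to\infty}\ \sup_{|z|\le z_0}\mathbb E_{n,z}\rho(T_n-z)\ge\mathbb E\rho(Z/\sqrt{\mathcal I}).
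$$

PROOF OF THEOREM 3.2: For $F=\Phi_{\alpha,c}$ we have $t_g=cV_g^{-\alpha}$. By Lemma 2.2 and (2.3), the law of $\widehat\alpha_n/\alpha$ is then free of $\alpha$, $c$ and $X$. The upper bound thus follows from Theorem 3.1.

For the lower bound, pick $(\alpha_0,c_0)\in\Theta$. After the transformation $x\mapsto x^{\alpha_0}/c_0$, we may assume that $(1,1)\in\Theta$. We construct a scheme in which all fragments reuse the same $\mathcal O(N)$ exponential variables, and show that these variables carry asymptotically all the information.

Fix $\eta>0$ and let $b:=\lceil nN\rceil$. All estimates below are for large $n$. They are uniform over $z$ in a bounded set and over intervals $B$ with $|B|\le b$.

*Step 1: the alternatives.* Put
$$
\alpha_z:=1+zN^{-3/2},\qquad h_z(t):=(t\sqrt n)^{\alpha_z-1}.
$$
Then $\int_0^th_z=th_z(t)/\alpha_z=c_zt^{\alpha_z}$ with $c_z\to1$. So the hazard $h_z$ corresponds to $\Phi_{\alpha_z,c_z}$, and $(\alpha_z,c_z)\in\Theta$.

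Let $\Delta:=N^{1/4}$ and $\varepsilon:=N^{-1/4}$. Define $T_0:=1/(bN)$ and $T_i:=T_0e^{i\Delta}$, and let $K$ be the first index with $T_K\ge6N$. Then
$$
\ln T_0=-N+\mathcal O(\Delta),\qquad \ln T_K=\mathcal O(\Delta),\qquad K\Delta\sim N,
$$
and $h_z=1+\mathcal O(N^{-1/2})$ on $[T_0,T_K]$. On the $i$–th *layer* $(T_{i-1},T_i]$, write $h_z(t)=\lambda_i(z)+r_z(t)$, where
$$
\lambda_i(z):=h_z(T_{i-1})-\varepsilon,\qquad\text{so that}\qquad r_z(t)=\varepsilon+\mathcal O(N^{-5/4}). \tag{3.5}
$$
Both terms are positive.

*Step 2: the scheme.* Take the following independent objects, for $1\le i\le K$ and $g\ge1$:

* exponential variables $A_{i,g}$ of rate $\lambda_i(z)$;
* uniform variables $U_{i,g}$ on $(0,1)$;
* a Poisson process $\Pi$ on $(T_0,T_K]\times(0,\infty)$ with intensity $r_z(t)\,dt\,dy$.

Before $T_0$ and after $T_K$, sites are removed independently at rate $h_z$. At the start of layer $i$, each existing fragment is given rank $1$ and birth time $T_{i-1}$. A fragment $J$ of rank $g$, born at time $s$, has two clocks. The first rings at time $s+A_{i,g}/|J|$. The second rings at the first point $(t,y)$ of $\Pi$ with $t>s$ and $y\le|J|$. If the earlier clock rings within the layer, then at that time $J$ loses its $\lceil U_{i,g}|J|\rceil$–th site, and the remaining pieces are born with rank $g+1$.

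Follow the fragment $J$ of a fixed site. When it is born with rank $g$ in layer $i$, its history has not involved $(A_{i,g},U_{i,g})$. By the strong Markov property of $\Pi$, this pair and the future of $\Pi$ keep their original joint law given that history. So $J$ splits at rate $|J|(\lambda_i(z)+r_z(t))=|J|h_z(t)$, at an independent uniform site. Each new layer uses fresh variables. Hence the scheme has hazard $h_z$.

*Step 3: few ranks are used.* Let $D:=\lceil(1+2\eta)\Delta/\mu\rceil$ and $\delta:=6Ne^{-\eta\Delta}$. Each of the following events has probability tending to one.

(a) *No site is removed by time $T_0$.* The complement has probability at most $b\int_0^{T_0}h_z=\mathcal O(1/N)$.

(b) *For all $t\in[T_0,T_K]$, all fragments existing just before $t$ are shorter than $6N/t$.* Consider the $\mathcal O(N)$ times $s=2^lT_0\le T_K$, $l\ge0$. By Lemma 3.1, the probability that a fragment of length at least $3N/s$ exists at time $s$ is at most $b\exp\{-3N(1+o(1))\}$. A union bound suffices, since fragments only shrink and $3N/s\le6N/t$ for $s<t\le2s$. The case $t=T_0$ is trivial.

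(c) *For all $i$, $\prod_{g\le D}W(U_{i,g})\le e^{-(1+\eta)\Delta}$.* The variables $-\ln W(U_{i,g})$ are bounded and have mean $\mu$. By Hoeffding's inequality, the complement has probability at most $Ke^{-\gamma\Delta}$ for some $\gamma=\gamma(\eta)>0$.

(d) *For all $i$, $A_{i,D+1}>\delta$ and $\Pi$ has no point in $(T_{i-1},T_i]\times(0,\delta/T_i]$.* The complement has probability $\mathcal O(K\delta)$.

Suppose that (a)–(d) hold. By (2.4), (b) and (c), a fragment of rank $D+1$ in layer $i$ is shorter than
$$
(6N/T_{i-1})\,e^{-(1+\eta)\Delta}=\delta/T_i .
$$
By (d), neither of its clocks rings in that layer. By (b), no site survives to time $T_K$, and the only points of $\Pi$ that have an effect lie in
$$
\mathcal R:=\{(t,y):\ T_0<t\le T_K,\ 0<y\le6N/t\}.
$$

Consider the truncated scheme that does nothing before $T_0$, never splits a fragment of rank $D+1$, ignores $\Pi$ outside $\mathcal R$, and removes all remaining sites at $T_K$. On (a)–(d) it agrees with the original scheme. Its removal times are a function, *not depending on $z$*, of
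$$
\mathbf A:=(A_{i,g})_{i\le K,\,g\le D},\qquad (U_{i,g})_{i\le K,\,g\le D},\qquad \Pi\cap\mathcal R .
$$

*Step 4: the second clock is asymptotically uninformative.* The area of $\mathcal R$ is $6NK\Delta=\mathcal O(N^2)$. By (3.5),
$$
\int_{\mathcal R}\big(\sqrt{r_z(t)}-\sqrt\varepsilon\big)^2dt\,dy=\mathcal O\big(N^2N^{-5/2}/\varepsilon\big)=\mathcal O(N^{-1/4}).
$$
The Hellinger affinity of the Poisson laws on $\mathcal R$ with intensities $r_z$ and $\varepsilon$ is the exponential of minus half this integral. So $\Pi\cap\mathcal R$ is within $o(1)$, in total variation, of a process whose law is free of $z$.

Apply Lemmas 3.1 and 3.2 to the scheme of Step 2. This gives a series $X_z\in\mathcal C_{4b}(\Phi_{\alpha_z,c_z})$. With probability at least $1-4/N$, the sites $1,\ldots,n$ lie in one block. We conclude that, up to $o(1)$ in total variation, the sample from $X_z$ can be simulated from $\mathbf A$ by a randomization that does not depend on $z$.

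*Step 5: the information in $\mathbf A$.* Let $v_i:=\ln T_{i-1}+N/2$. Then
$$
\theta_i:=\ln\frac{\lambda_i(z)}{\lambda_i(0)}=zN^{-3/2}v_i+\mathcal O(N^{-3/4}).
$$
Under $z=0$, the variables $A'_{i,g}:=\lambda_i(0)A_{i,g}$ are standard exponential. The log–likelihood ratio of $\mathbf A$ is
$$
\sum_{i,g}\big\{\theta_i-(e^{\theta_i}-1)A'_{i,g}\big\}=\sum_{i,g}\theta_i(1-A'_{i,g})-\frac12\sum_{i,g}\theta_i^2A'_{i,g}+o_P(1),
$$
since there are $KD=\mathcal O(N)$ terms and $\max_i|\theta_i|=\mathcal O(N^{-1/2})$. A Riemann sum gives $\Delta\sum_iv_i^2\sim N^3/12$. Thus (3.4) holds with
$$
S_n=N^{-3/2}\sum_{i,g}v_i(1-A'_{i,g}),\qquad\mathcal I=\lim_{n\to\infty}\frac D{N^3}\sum_iv_i^2=\frac{1+2\eta}{12\mu}.
$$

Given estimators $\widetilde\alpha_n$, put $T_n^*:=N^{3/2}(\widetilde\alpha_n-1)$. Then $N^{3/2}(\widetilde\alpha_n/\alpha_z-1)=(T_n^*-z)/\alpha_z$, and $\sup_x|\rho(x/\alpha_z)-\rho(x)|\to0$. By Step 4 and the Hájek–Le Cam theorem, the lower limit of the maximal risk is at least $\mathbb E\rho\big(\sqrt{12\mu/(1+2\eta)}\,Z\big)$. Letting $\eta\downarrow0$ finishes the proof. $\Box$

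**Remarks**

1. *(On the constant)* The longer–side path contains about $N/\mu\approx3.26\ln n$ independent exponential observations. Step 3 shows that the fragments can be coupled so that no branch uses appreciably more, in any layer. The factor $12$ arises from estimating a slope with an unknown intercept.

2. *(On larger models)* Each series in the lower bound satisfies the assumptions on the data in Theorem 3.1 of Stoev and Michailidis (2010), for every $\beta$. The bound therefore applies to their model with $m$ unspecified. By truncation, it also applies to squared error loss. We claim that it is attained only in the class considered here, which excludes clustering of extremes.

### 3.3 On exact confidence intervals

Let $X\in\mathcal C(\Phi_{\alpha,c})$ and $n\ge2$. Then $c\,e_g(\alpha)=E_g$. Given $G$, the normalized partial sums of $E_1,\ldots,E_G$ are uniform order statistics. Hence $R(\alpha)-1$ is distributed as a sum of $G-1$ independent uniform variables. This is the cumulative total time on test statistic of reliability theory (Barlow and Proschan (1969)).

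If $q_-$ and $q_+$ are the $(1\mp\gamma)/2$–quantiles of that sum, then
$$
\big[R^{-1}(1+q_-),\ R^{-1}(1+q_+)\big]
$$
covers $\alpha$ with probability exactly $\gamma$, for every series in the class.

## 4 On the choice of the max–spectrum weights

Write $\|w\|^2:=\sum_jw_j^2$.

**Theorem 4.1** *There are absolute constants $C_1,C_2>0$ such that, for all $n\ge4$, all $\alpha,c>0$ and all weights as in (2.1),*
$$
C_1H^2\|w\|^2\le\sup_{X\in\mathcal C_{32n}(\Phi_{\alpha,c})}\mathbb E(\widehat H_w-H)^2\le\sup_{X\in\mathcal C(\Phi_{\alpha,c})}\mathbb E(\widehat H_w-H)^2\le C_2H^2\|w\|^2 .
$$

The lower bound uses a simpler construction, the *synchronous scheme*. Let $\Pi$ be a Poisson process on $(0,\infty)^2\times(0,1)$ with intensity $h(t)\,dt\,dy\,du$. At a point $(t,y,u)$, *every* fragment $J$ with $|J|\ge y$ loses its $\lceil u|J|\rceil$–th site. A fragment $J$ thus splits at rate $|J|h(t)$ at a uniform site, so the scheme has hazard $h$. Define
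$$
\kappa(x):=x\int_x^\infty\frac{e^{-s}}s\,ds,\qquad\varphi_w(t):=\sum_jw_j\kappa(2^jt).
$$

**Lemma 4.1** *Let $0\le2a<a'\le\infty$, and let $\xi'$ be the synchronous scheme on $B$ with hazard $1_{(a,a')}$.*

*(i) For $a<t<a'$, the longest fragment at time $t$ has mean length at most $5/(t-a)$.*

*(ii) Let $B\supset\{1,\ldots,n\}$, and let $\xi=\min\{\xi',\xi''\}$, where $\xi''$ is independent of $\Pi$. Suppose that $\min_I\xi$ is exponential of rate $|I|$ for all intervals $I\subset\{1,\ldots,n\}$. Then, for the data $X=1/\xi$,*
$$
\mathrm{Var}(\widehat H_w)\ge\frac1{10}\int_{2a}^{a'}\varphi_w(t)^2\,\frac{dt}t .
$$

*(iii) There is an absolute constant $C_0>0$ with $C_0\|w\|^2\le\int_0^\infty\varphi_w(t)^2\,dt/t<\infty$.*

PROOF OF THEOREM 4.1: By a power and scale transformation, we may take $\alpha=c=1$.

For the lower bound, apply Lemma 3.2 with $b=8n$ to the synchronous scheme with $h\equiv1$. With probability at least $1/2$, the sample lies in one block. Condition on such a partition and use Lemma 4.1 with $a=0$, $a'=\infty$ and $\xi''\equiv\infty$. This gives the bound with $C_1=C_0/20$.

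For the upper bound, let $\zeta_j(k)$ be the centered $\log_2$–maximum over the dyadic block of size $2^j$ that contains $k$. Then
$$
\widehat H_w-H=\frac1n\sum_{k=1}^n\sum_jw_j\pi_{jk}\zeta_j(k),\qquad\pi_{jk}:=\frac{n}{2^jn_j}1\{k\le2^jn_j\}\in[0,2].
$$
For fixed $k$ these blocks are nested, so the covariances of the $\zeta_j(k)$'s may be computed for i.i.d. data.

Let $r=2^{|i-j|}>1$, and let $\tau,\tau'$ be independent exponential variables of rates $1$ and $r-1$. Then
$$
(\ln2)^2\,\mathbb E\zeta_i(k)\zeta_j(k)=\mathrm{Cov}\big(\ln\tau,\ln\min\{\tau,\tau'\}\big)=-\mathrm{Cov}\big(\ln\tau,\ln_+(\tau'/\tau)\big).
$$
Since $\mathbb P\{\tau'/\tau>x\}=1/(1+(r-1)x)$, we have $\mathbb E\ln_+^2(\tau'/\tau)\le2/(r-1)$. By the Cauchy–Schwarz inequality, $|\mathbb E\zeta_i(k)\zeta_j(k)|\le C2^{-|i-j|/2}$ for all $i,j$. Jensen's inequality for the average over $k$ now gives
$$
\mathbb E(\widehat H_w-H)^2\le4C\sum_{i,j}|w_iw_j|2^{-|i-j|/2}\le C_2\|w\|^2 .\qquad\Box
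$$

**Remarks**

1. *(On ordinary least squares)* Under the constraints on $w$, the norm $\|w\|$ is minimized by ordinary least squares over all $p$ scales, with $\|w\|^2=12/(p^3-p)$. This estimator has worst–case mean squared error of order $(\ln n)^{-3}$. It therefore attains the rate of Theorem 3.2.

2. *(On the usual weights)* If only $\ell$ consecutive scales are used, then $\|w\|^2\ge12/(\ell^3-\ell)$. Weighted least squares on scales $j_1\le j\le j_2$, with regression weights $n_j$, gives $|w_j|\le C(1+j-j_1)2^{j_1-j}$. Together with $\sum(j-j_1)w_j=1$, this bounds $\|w\|$ away from zero. So the worst–case error does not tend to zero for fixed $\ell$, nor for weighted least squares on any deterministic range of scales.

The least favorable series above change with $n$. For a fixed number of scales, one series suffices.

**Proposition 4.1** *For all $\alpha,c>0$, there is a series $X\in\mathcal C(\Phi_{\alpha,c})$ which is a factor of an i.i.d. sequence, hence ergodic, and has the following property. Fix $w_1,\ldots,w_\ell$ with $\sum w_i=0$ and $\sum iw_i=1$. Let $j(n)$ be any deterministic sequence with $n^{1/3}\le2^{j(n)}\le2^{-\ell}n$ for large $n$. Then $\widehat H_n:=\sum_{i=1}^\ell w_iY_{i+j(n)}$ does not converge to $H$ in probability.*

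Every sequence allowed by Relation (3.4) of Stoev and Michailidis (2010) satisfies this condition on $j(n)$.

PROOF: Again take $\alpha=c=1$. Put $\nu_q:=2^{7^q}$ and $a_q:=\nu_q^{-2}$ for $q\ge1$, and $a_0:=\infty$. Let $X^{(q)}$ be independent series obtained from Lemma 3.2, with $b=8\nu_q$, and the synchronous scheme with hazard $1_{(a_q,a_{q-1})}$. Set $X:=\sup_qX^{(q)}$. This is a factor of an i.i.d. sequence. The hazards add up to $1$ almost everywhere, so $X\in\mathcal C(\Phi_{1,1})$ by Lemma 2.1(ii).

Let $n=\nu_q$. With probability at least $1/2$, the sample lies in one block of the partition of $X^{(q)}$. Condition on such a partition and apply Lemma 4.1(ii), with $\xi''$ formed from the other components. After a change of variable,
$$
\mathbb E(\widehat H_n-1)^2\ge\frac1{20}\int_{2^{j(n)+1}a_q}^{2^{j(n)}a_{q-1}}\Big(\sum_{i=1}^\ell w_i\kappa(2^it)\Big)^2\frac{dt}t .
$$
The lower limit is at most $2/n$, and the upper limit is at least $n^{1/3-2/7}$. By Lemma 4.1(iii), the integral tends to a positive constant as $q\to\infty$. On the other hand, $\mathbb E(\widehat H_n-1)^4$ is bounded, by Minkowski's inequality. Convergence in probability would thus imply convergence in mean square, a contradiction. $\Box$

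## 5 On the role of the range of dependence

The last result connects the rate $n^{-1/2}$ for fixed $m$ with the rate of Theorem 3.2.

**Theorem 5.1** *There are absolute constants $C_3,C_4>0$ such that, for all $4\le m\le n$,*
$$
\frac{C_3\,m}{n\ln^3m}\le\inf_{\widetilde H}\ \sup_{\alpha,c>0}\ \sup_{X\in\mathcal C_m(\Phi_{\alpha,c})}\mathbb E\big(\widetilde H/H-1\big)^2\le\frac{C_4\,m}{n\ln^3m}.
$$

PROOF: Let $p':=[\log_2m]$. Cut the sample into $[n/2^{p'}]\ge n/(2m)$ segments of length $2^{p'}$, and compute the ordinary least squares max–spectrum estimator on each. These estimators are unbiased and $2$–dependent. By Theorem 4.1, each has variance at most $12C_2H^2/(p'^3-p')$. Their average satisfies the upper bound.

For the lower bound, apply Lemma 3.2 with $b=[m/4]$ to the synchronous schemes with hazards $1$ and $h(t)=(1+\delta)t^\delta$, where $0<\delta\le1/\ln m$. The two series belong to $\mathcal C_m(\Phi_{1,1})$ and $\mathcal C_m(\Phi_{1+\delta,1})$.

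Within one block, let $L^*(t)$ be the length of the longest fragment just before $t$, or zero if none is left. The data in the block are determined by the points of $\Pi$ with $y\le L^*(t)$. These form a marked point process with at most $b$ points. Its intensity is $L^*(t)$ under the first hypothesis and $h(t)L^*(t)$ under the second. The conditional law of the marks is the same under both. By the likelihood formula for marked point processes (Jacod (1975)), the Kullback–Leibler divergence of the first law from the second is
$$
\int_0^\infty\big(h(t)-1-\ln h(t)\big)\,\mathbb EL^*(t)\,dt, \tag{5.1}
$$
where the expectation is under hazard $1$.

By Lemma 4.1(i), and by counting surviving sites, $\mathbb EL^*(t)\le\min\{5/t,\ me^{-t}\}$. Moreover,
$$
h(t)-1-\ln h(t)\le\delta^2(1+|\ln t|)^2\max\{1,h(t)\},
$$
with $h(t)\le2e$ for $t\le m$ and $h(t)\le2t$ for $t\ge1$. Splitting (5.1) at $1/m$ and $m$, we bound it by $C\delta^2\ln^3m$.

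The partition has the same law under both hypotheses. On average, at most $1+4n/b\le33n/m$ blocks meet the sample. So the divergence between the laws of the two samples is at most $33C(n/m)\delta^2\ln^3m$. Choose $\delta^2=C'm/(n\ln^3m)$, with $C'\le1$ so small that this is at most $1/2$. By Pinsker's inequality, the total variation distance is then at most $1/2$. The two values of $H$ are at most $1$ and differ by at least $\delta/2$. Hence, under one of the hypotheses, any estimator has relative error at least $\delta/4$ with probability at least $1/4$. $\Box$

## 6 Appendix

### 6.1 Nested maxima

PROOF OF LEMMA 2.1: The non–empty sets $\{k:x_k\le y\}$ of a valley–shaped sequence are nested intervals. The event in (ii) says that the maximum over each of them is at most the corresponding $y$. So (i) implies (ii).

Let $I_1,\ldots,I_r$ be intervals containing $k$. The event $\{M(I_i)\le y_i,\ i\le r\}$ equals $\{X(l)\le x_l,\ l\in\bigcup_i I_i\}$, where $x_l:=\min\{y_i:l\in I_i\}$. This sequence is non–decreasing as $l$ moves away from $k$ in either direction. So (ii) implies (iii).

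Nested intervals have a common site, so (iii) implies (i). $\Box$

PROOF OF LEMMA 2.2: By Lemma 2.1(ii), neighboring observations are independent, and hence a.s. distinct. Suppose that the maximum over some interval is attained at sites $l$ and $l'\ge l+2$. With $k=l+1$, we then have a.s.
$$
M(\{l,k\})=M(\{k,\ldots,l'\})>M(\{k\}).
$$
This event has probability zero for i.i.d. data, and hence for $X$, by Lemma 2.1(iii).

Fix $k$ and an interval $J\ni k$. The site of the maximum over $J$ is the site $l\in J$ nearest to $k$ for which the maximum over the interval with endpoints $k$ and $l$ equals $M(J)$. It is therefore a function of $\{M(I)\}_{I\ni k}$. The same is then true of the chain obtained from $I_1$ by repeatedly deleting the maximum and keeping the piece that contains $k$.

The event $\{I_G=\{k\}\}$ says that this chain follows the longer–side rule at each step and reaches $\{k\}$. On this event, the chain is the longer–side path. Applying Lemma 2.1(iii) and summing over $k$, we see that the path has the same law as for i.i.d. data.

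For i.i.d. data, the variables $-\ln F(X(k))$ are standard exponential. By lack of memory, given the first $g-1$ steps, their excesses over $t_{g-1}$ on $I_g$ are again i.i.d. standard exponential. The smallest excess is exponential of rate $L_g$, and its site is uniform and independent of it. The remaining claims follow. $\Box$

### 6.2 Splitting schemes

PROOF OF LEMMA 3.1: For $I\ni k$, the variable $\min_I\xi$ is the first time at which the fragment of $k$ no longer contains $I$. The process of that fragment has the same law as when the removal times are independent with hazard rate $h$. So Lemma 2.1(iii) holds. $\Box$

PROOF OF LEMMA 3.2: We use the selection rule of Schleimer, Wilkerson and Aiken (2003). Attach i.i.d. uniform labels to the sites. A site starts a block if its label is the largest in some window of $b$ consecutive sites containing it.

Each window contains such a site, so blocks have length at most $b$. A starting site has the largest label among the $\lceil(b+1)/2\rceil$ consecutive sites ending at it, or among those beginning at it. This has probability at most $4/b$.

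Attach to each site, independently, a copy of each of the given vectors. Fill every block with the vector of the right length attached to its first site. Then $X(k)$ is a fixed function of the i.i.d. variables attached to the sites within distance $2b$ of $k$. So $X$ is stationary and $4b$–dependent.

The restriction of a valley–shaped sequence to a block is valley–shaped. Thus Lemma 2.1(ii) holds conditionally on the partition, and hence unconditionally. $\Box$

PROOF OF LEMMA 4.1: (i) Define a step process $Q$ by $Q(0):=|B|$ and
$$
Q(t):=\max\{y,\ W(u)Q(t-)\}
$$
at each point $(t,y,u)$ of $\Pi$ with $y\le Q(t-)$. Fragments that do not split at such a point are shorter than $y$, and the others obey (2.4). By induction, no fragment is longer than $Q(t)$.

On $(a,a')$, the process $Q$ jumps at rate $Q$. At a jump it is multiplied by $\max\{U',W(U)\}$, where $U,U'$ are independent and uniform. This factor has mean $(1+\mathbb EW(U)^2)/2=19/24$. Hence
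$$
\frac d{dt}\mathbb EQ=-\frac5{24}\mathbb EQ^2\le-\frac5{24}(\mathbb EQ)^2,
$$
which gives $\mathbb EQ(t)\le5/(t-a)$.

(iii) The function $\kappa$ is integrable and square integrable with respect to $dt/t$. Its Mellin transform is
$$
\int_0^\infty\kappa(t)\,t^{\mathrm is}\,\frac{dt}t=\frac{\Gamma(1+\mathrm is)}{1+\mathrm is},
$$
which is continuous and has no real zeros. By Plancherel's identity,
$$
\int_0^\infty\varphi_w(t)^2\,\frac{dt}t=\frac1{2\pi}\int_{\mathbb R}\Big|\sum_jw_j2^{-\mathrm ijs}\Big|^2\,\frac{|\Gamma(1+\mathrm is)|^2}{1+s^2}\,ds .
$$
Restrict the integral to $|s|\le\pi/\ln2$. There the last factor is bounded below, and the functions $2^{-\mathrm ijs}$ are orthogonal. The claim follows.

(ii) Let $\psi:=\varphi_w1_{(2a,a')}$ and $v:=\int_0^\infty\psi(t)^2\,dt/t$. Write $\widetilde\Pi$ for the compensated Poisson measure, and put
$$
S:=\int\psi(t)\,1\{y\le Q(t-)\}\,d\widetilde\Pi .
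$$
Then $\mathbb ES=0$. Since $\mathbb EQ(t)\le10/t$ on $(2a,a')$, the isometry for compensated Poisson integrals gives $\mathbb ES^2\le10v$.

Fix an interval $I\subset\{1,\ldots,n\}$ of length $l$, and let $\tau,\tau',\tau''$ be the minima of $\xi,\xi',\xi''$ over $I$. While $I$ is intact in the scheme $\xi'$, the set of marks $(y,u)$ that remove one of its sites has measure $l$ and lies in $\{y\le Q(t-)\}$. The martingale $\mathcal Z_s:=1\{\tau'>s\}/\mathbb P\{\tau'>s\}$ satisfies
$$
\mathcal Z_s=1-\int_{t\le s}\mathcal Z_{t-}\,1\{(t,y,u)\text{ removes a site of }I\}\,d\widetilde\Pi .
$$
By the isometry, $\mathbb E\mathcal Z_sS=-l\int_0^s\psi$. Since $\tau''$ is independent of $\Pi$ and $\mathbb P\{\tau>s\}=e^{-ls}$, we obtain
$$
\mathrm{Cov}(1\{\tau>s\},S)=-le^{-ls}\int_0^s\psi(t)\,dt .
$$
Integrating with respect to $ds/s$ gives
$$
\mathrm{Cov}(\ln\tau,S)=-\int_0^\infty\psi(t)\kappa(lt)\,\frac{dt}t .
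$$
Now $\ln M(I)=-\ln\tau$, so summing over the dyadic blocks yields $\mathrm{Cov}(\widehat H_w,S)=v/\ln2$. By the Cauchy–Schwarz inequality, $\mathrm{Var}(\widehat H_w)\ge v/10$. $\Box$
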